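# SUPERCONVERGENT APPROXIMATION FROM NOISY DATA BY ISOTROPIC HIGHER-ORDER TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with an $L_1$ penalty on the derivatives of order $k$ is the continuum form of the analysis based wavelet frame model. The minimax squared error on the class defined by this penalty has order $n^{-2k/(2k+d)}$. This paper shows that the rate for an individual function depends on the norm used to combine the partial derivatives. We consider periodic functions, $n$ uniformly random samples, sub-Gaussian noise, $2\le d\le4$ and $k\ge d$. With the Euclidean norm, the error is controlled by the smoothness of the *direction* of $D^kf$, whose magnitude may be any finite measure. If this direction has $\alpha\le k$ derivatives, the suitably tuned model attains $n^{-2(k+\alpha)/(2(k+\alpha)+d)}$ up to logarithms, and this exponent is minimax optimal. For the Hessian penalty in the plane, the exponent $4/5$ follows from the classical source condition, provided $f\in H^2$ or the subgradient is bounded. With the componentwise $\ell_1$ norm and Gaussian noise, no choice of the parameter improves the exponent $2k/(2k+d)$ if $f$ is $C^k$ near one point at which all its $k$th partial derivatives are nonzero.

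**Key words.** wavelet frame, higher-order total variation, random sampling, source condition, minimax rate

**AMS subject classifications.** 41A25, 42C40, 62G08, 65D10

## 1. Introduction.

Surfaces and images are routinely reconstructed from many inaccurate measurements. When singularities may be present, it is common to penalize the $\ell_1$ norm of wavelet frame coefficients or of derivatives. Let $\Omega=\mathbb R^d/\mathbb Z^d$, and suppose that we observe

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

at independent uniform points $x_i\in\Omega$, with independent sub-Gaussian noise.

Dong, Shen and Yang [13] fit a spline to scattered data while penalizing the framelet channels that have at least $k\ge d$ vanishing moments. They split the error into an approximation term, a bias and a noise term. Their noise term does not tend to zero, and they obtain convergence by averaging the data beforehand. The continuum form of such a model (see [6] and Proposition 2.1) is

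$$\min_u\ E_n(u)=\frac1{2n}\sum_{i=1}^n\big(u(x_i)-y_i\big)^2+\rho\int_\Omega|D^ku|_*. \tag{1.1}$$

Here $|\cdot|_*$ is a weighted $\ell_1$ norm if the channels are penalized separately, as in [13]. It is the Euclidean norm if the channels at each location are grouped, which is the isotropic option of [6]. The two penalties are equivalent seminorms, so they define the same smoothness class. We ask two questions.

1. How much of the noise does the penalty itself remove, in terms of $n$ and $\rho$?
2. Does the choice of norm affect the order of convergence?

Throughout the paper, $2\le d\le4$ and $k\ge d$.

### 1.1. Approximation with the Euclidean norm.

Let $D^kf$ be a measure of mass at most one, and write $D^kf=Z_f|D^kf|$ with $|Z_f|=1$. We measure the smoothness of the direction $Z_f$ by

$$K_f(\rho)=\inf_{Y\in C^\infty,\ |Y|\le2}\Big\{\rho\int_\Omega|Y-Z_f|^2\,d|D^kf|+\rho^2\|D^kY\|_{L_2}^2\Big\}. \tag{1.2}$$

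Theorem 2.6 shows that, for $(n^{-1}\log^5n)^{2k/(2k+d)}\le\rho\le1$, a solution $f_n^*$ of (1.1) satisfies, with high probability,

$$\|f_n^*-f\|_{L_2}^2\le C\Big(K_f(\rho)+\rho^2+\frac{\log^5n}{n\rho^{d/(2k)}}\Big). \tag{1.3}$$

Up to logarithms, the last term is the variance of a *quadratic* smoothing spline. Since $K_f(\rho)\le\rho$, the bound contains the usual exponent $2k/(2k+d)$. Any power improvement of $K_f$ gives a larger exponent. In particular, the exponent is

- $4k/(4k+d)$ for smooth $f$ with $D^kf\neq0$ everywhere, and for certain nonsmooth ridge functions;
- at least $(2k+1)/(2k+1+d)$ for nondegenerate piecewise smooth $f$ whose derivatives of order $k-1$ jump across a curved hypersurface.

The resulting exponents are minimax optimal on the classes defined by $K_f(\rho)\le M\rho^{1+\alpha/k}$, $0<\alpha\le k$.

For $k=d=2$, which is the Hessian penalty of [16], we can dispense with smooth fields $Y$. Theorem 2.10 compares $f_n^*$ with the noise-free regularized solution for every $f\in H^2$. It gives the optimal exponent $4/5$, in place of $2/3$, when the penalty has a subgradient $p$ at $f$ and either $f\in H^2$, $p\in L_2$, or $p\in L_\infty$.

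The risk bounds that we know for penalties of this kind are of two types. Worst-case bounds give the minimax rate of the class [17, 19]; see [11] for its dependence on the noise level. Faster bounds require sparse discrete derivatives or a few rectangular pieces [8, 15, 24]. Source conditions have been used to bound Bregman distances [4, 5] and, for first-order total variation with $L_2$ noise, to study level sets [7]. To our knowledge, (1.3) is the first bound for a multivariate higher-order $L_1$ penalty that improves the minimax exponent without sparsity. The doubling of the order from $k$ to $2k$ is classical for quadratic penalties [22].

The proof uses the curvature of the Euclidean ball, which forces $D^kf_n^*$ to be nearly parallel to a fixed field. This is an overdetermined system for the error. It is elliptic except where the field has rank one, which is where singularities can occur (compare the wave cone in [10]). There it reduces to transport equations, and we average the noise along their flows. The separation of a neighborhood of the characteristic set is inspired by velocity averaging [14], and our commutator estimates are of the type in [12].

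### 1.2. Approximation with flat norms.

Suppose that $f$ is $C^k$ near a point $x_0$ and that $|\cdot|_*$ is linear near $D^kf(x_0)$. This holds for the $\ell_1$ norm if no entry of $D^kf(x_0)$ vanishes. It also holds for the nuclear norm of the Hessian [2] if $D^2f(x_0)$ is definite. For Gaussian noise, Theorem 3.1 shows that along an infinite sequence of sample sizes the squared error, in $L_2$ and at the sample points together, is at least $n^{-2k/(2k+d)}$ up to logarithms. This holds for all $\rho$ simultaneously. Thus, for a generic smooth function, the two versions of the model differ by a power of $n$.

### 1.3. Organization of the paper.

Section 2 relates (1.1) to wavelet frames, proves the error bounds for the Euclidean norm and shows their optimality. Section 3 treats flat norms.

## 2. Approximation with the Euclidean Norm.

### 2.1. Notation and preliminaries.

The $\epsilon_i$ are independent of each other and of the points, and $\mathbb Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$. We write $\|\cdot\|_q$ for the $L_q(\Omega)$ norm, $\|\cdot\|=\|\cdot\|_2$, and

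$$\Lambda=\log n,\qquad \langle g,w\rangle_n=\frac1n\sum_ig(x_i)w(x_i),\qquad\|g\|_n^2=\langle g,g\rangle_n,\qquad \mathcal N(g)=\frac1n\sum_i\epsilon_ig(x_i).$$

Unless otherwise stated, the constants in $\lesssim$ depend only on $k,d,\sigma$, and $n\ge n_0(k,d,\sigma)$. We fix an even smooth probability density $\eta$ supported in the unit ball, and put $\eta_s=s^{-d}\eta(\cdot/s)$ and $\Psi_s=s^{-d}(1+|\cdot|/s)^{-d-3}$.

Let $\mathbb S$ be the space of symmetric $k$-tensors with the Euclidean inner product. Let $BV^k$ consist of the continuous functions $u$ for which $D^ku$ is a finite $\mathbb S$-valued measure, and set $R(u)=\int|D^ku|$. An *approximant* is any $f_n^*\in BV^k$ with $E_n(f_n^*)\le\inf_{BV^k}E_n+1/n$. After Proposition 2.1, $|\cdot|_*$ is Euclidean for the rest of this section.

We use three standard tools. On a cube $Q$ of side $s$, the Sobolev embedding [1] gives

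$$\inf_{\deg\pi<k}\sup_Q|g-\pi|\lesssim s^{k-d}\int_Q|D^kg|,\qquad \sup_Q|g|\lesssim s^{-d}\int_Q|g|+s^{k-d}\int_Q|D^kg|. \tag{2.1}$$

For smooth $g$, $Y$ and $\Phi$, with $|Y|\le2$ and $1\le j\le k$, the Gagliardo–Nirenberg and Moser inequalities [18], [21, Chapter 13] give

$$\|D^{k-1}g\|_{2k/(2k-1)}\lesssim\|g\|^{1/k}R(g)^{1-1/k},\qquad \|D^j(\Phi\circ Y)\|_{2k/j}\le C_\Phi(1+\|D^kY\|)^{j/k}. \tag{2.2}$$

For a fixed bounded $\phi$, Bernstein's inequality [3] gives, with probability at least $1-2e^{-t}$,

$$|\mathcal N(\phi)|\lesssim\|\phi\|\sqrt{t/n}+\|\phi\|_\infty\,t/n. \tag{2.3}$$

We next record the connection with wavelet frames. Results of this type go back to [6, 23]. Let $\varphi$ be the tensor product B-spline of order $m\ge k$. Let $\mathcal W_i$, $i\in\{0,\dots,m\}^d$, be the associated framelet filters. Up to signs and shifts, their symbols are

$$\prod_{r=1}^d2^{-m}\binom m{i_r}^{1/2}(1-z_r)^{i_r}(1+z_r)^{m-i_r},$$

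and $\sum_i\mathcal W_i^*\mathcal W_i=I$. For $1/h\in\mathbb N$ and a $1/h$-periodic sequence $\boldsymbol u$, put

$$g_{\boldsymbol u}=\sum_\gamma\boldsymbol u[\gamma]\varphi(\cdot/h-\gamma),\qquad R_h(\boldsymbol u)=h^{d-k}\sum_{\gamma\ \mathrm{mod}\ 1/h}\big\|(\lambda_i\mathcal W_i\boldsymbol u[\gamma])_{|i|\ge k}\big\|_{\ell_\nu},$$

where $\nu\in\{1,2\}$. For $|i|=k$ take $\lambda_i=2^k(k!/i!)^{1/2}\prod_r\binom m{i_r}^{-1/2}$, and otherwise take $\lambda_i=1$.

**Proposition 2.1.** *Let $k>d$, and fix the data and $\rho>0$. Let $\boldsymbol u_h$ minimize $\frac1{2n}\sum_i(g_{\boldsymbol u}(x_i)-y_i)^2+\rho R_h(\boldsymbol u)$. Then the splines $g_{\boldsymbol u_h}$ are precompact in $C(\Omega)$. Every limit as $h\to0$ minimizes (1.1) for the norm $|S|_*=\|((k!/i!)^{1/2}S_i)_{|i|=k}\|_{\ell_\nu}$, which is Euclidean for $\nu=2$.*

*Proof.* Let $\Delta^\beta$ be a difference of order $|\beta|=k$. The symbol of $\mathcal W_i\Delta^\beta$ is divisible by that of $\mathcal W_{i'}$, where $i'_r=\min\{m,i_r+\beta_r\}$ and $|i'|\ge k$. The differentiation formula for splines and the tight frame identity therefore give

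$$R(g_{\boldsymbol u})\le Ch^{d-k}\sum_{|\beta|=k}\|\Delta^\beta\boldsymbol u\|_{\ell_1}\le C'R_h(\boldsymbol u).$$

Comparison with $\boldsymbol u=0$ bounds $R(g_{\boldsymbol u_h})$ and $g_{\boldsymbol u_h}(x_1)$. As $k>d$, precompactness follows.

For smooth $v$ and $|i|=k$, Taylor's formula gives

$$h^{-k}\lambda_i\mathcal W_i(v(h\cdot))[\gamma]=\pm(k!/i!)^{1/2}\partial^iv(h\gamma)+O(h).$$

The left side is $O(h)$ for $|i|>k$. Hence the discrete energy of $v(h\cdot)$ tends to $E_n(v)$.

Now let $g_{\boldsymbol u_h}\to g$ uniformly. Pair the channels $|i|=k$ with a smooth field whose values lie in the dual unit ball, and sum by parts. The coefficients $\boldsymbol u_h$ are bounded by the stability of B-splines. The same Taylor formula, applied to the field, gives $\liminf R_h(\boldsymbol u_h)\ge\int|D^kg|_*$. Thus $E_n(g)\le E_n(v)$ for all smooth $v$, and by mollification for all $v\in BV^k$. ∎

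Finally we fix a frequency decomposition. Let $\chi$ be smooth and even, equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge2$. Write $\chi(\xi/2)-\chi(\xi)=\sum_{r=1}^dm_r(\xi)$, where $m_r$ is smooth, even and supported in

$$\{1\le|\xi|\le4,\ |\xi_r|\ge|\xi|/(2\sqrt d)\}.$$

Let $S_sg$ and $g_{s,r}$ be obtained from $g$ by the Fourier multipliers $\chi(s\xi)$ and $m_r(s\xi)$. Let $s_0$ be the dyadic number with $\Lambda^3/n\le s_0^d<2^d\Lambda^3/n$. For dyadic $\ell\in[s_0,1]$,

$$g=S_\ell g+\sum_{s_0<s\le\ell}\ \sum_{r=1}^dg_{s,r}+(g-S_{s_0}g). \tag{2.4}$$

Here and below, $s$ runs over dyadic numbers. Dividing $m_r$ by $\xi_r^j$ shows that $\|g_{s,r}\|_q\lesssim s^j\|D^jg\|_q$ for $0\le j\le k$. Consequently $\|g-S_sg\|_1\lesssim s^kR(g)$.

### 2.2. Error analysis.

#### 2.2.1. Approximation error analysis.

A *certificate* is a measurable field $Z:\Omega\to\mathbb S$ with $|Z|\le1$ and $p=(-1)^k\operatorname{div}^kZ\in L_2$. As in [5], we use the nonnegative gap

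$$\mathcal B(u)=R(u)-\langle p,u\rangle.$$

For smooth $u$ it equals $\int(|D^ku|-Z\cdot D^ku)$. Define the symmetric map $A(Z)S=S-(Z\cdot S)Z$. Since

$$\big|S-|S|Z\big|^2\le2|S|\,(|S|-Z\cdot S), \tag{2.5}$$

we have $|A(Z)S|\le3\{|S|(|S|-Z\cdot S)\}^{1/2}$. Hence, for smooth $u$,

$$\|A(Z)D^ku\|_1\le3\sqrt{R(u)\mathcal B(u)}. \tag{2.6}$$

We convert this information into transport equations. Suppose that a smooth field $Z^s$ with $|Z^s|\le1$ is given for each scale $s$. We describe the construction for $r=d$ and write $g_s=g_{s,d}$. The other values of $r$ are treated by permuting coordinates.

Let $E_j$ be the symmetrization of $e_d^{\otimes(k-1)}\otimes e_j$. Put $c_0=\frac12(2\sqrt d)^{-k}$, and fix a smooth function $\omega$ with $\omega(t)=1/t$ for $|t|\ge c_0$. For $j<d$ define

$$a_j=-(Z^s\cdot E_j)\,\omega(Z^s\cdot E_d),\qquad X_jw=\partial_jw+\partial_d(a_jw).$$

Let $T_s(g)$ be the sum of $s^{1-k}\|X_jg_s\|_1$ over $j<d$, plus the corresponding sums for the other values of $r$.

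**Lemma 2.2.** *For each $x$ and $j<d$ there is a kernel $G_x$ with $|D^iG_x|\lesssim s^{-i}\Psi_s$, $0\le i\le k$, such that for smooth $g$*

$$s^{1-k}X_jg_s(x)=\int_{\mathbb R^d}G_x(x-y)\cdot A(Z^s(x))D^kg(y)\,dy+s^{1-k}\partial_da_j(x)\,g_s(x). \tag{2.7}$$

*Proof.* Freeze $Z=Z^s(x)$ and $a_j=a_j(x)$. On the cone $|\xi_d|\ge|\xi|/(2\sqrt d)$ we construct $b$, homogeneous of degree $1-k$, with

$$b(\xi)\cdot A(Z)\xi^{\otimes k}=\xi_j+a_j\xi_d.$$

If $|Z\cdot E_d|\ge c_0$, then $E_j+a_jE_d$ is orthogonal to $Z$, and we take $b=\xi_d^{1-k}(E_j+a_jE_d)$. Otherwise

$$|E_d\cdot A(Z)\xi^{\otimes k}|\ge|\xi_d|^k-c_0|\xi|^k\ge c_0|\xi|^k,$$

and we take $b=(\xi_j+a_j\xi_d)E_d/(E_d\cdot A(Z)\xi^{\otimes k})$. In both cases each derivative of $bm_d$ is bounded uniformly in $Z$. The kernel of the multiplier $\mathrm i^{1-k}(bm_d)(s\xi)$ has the required properties. ∎

**Lemma 2.3.** *Let $Z^s=Z$ be smooth and independent of $s$, and suppose that $P=1+\|D^kZ\|\lesssim\ell^{-k}$. For smooth $g$ and $s\le\ell$,*

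$$\ell^2s^{k-2}T_s(g)\lesssim\ell^k\|A(Z)D^kg\|_1+\ell^{2k}PR(g)+\|g\|.$$

*Proof.* Write $A(x)=A(Z(x))$. Replacing $A(x)$ by $A(y)$ in the integral in (2.7) gives a function of $L_1$ norm $O(\|AD^kg\|_1)$. The difference is

$$H(x)=\int G_x(x-y)\cdot\big(A(x)-A(y)\big)D^kg(y)\,dy.$$

Note that $\int\Psi_s(z)\|A(\cdot+z)-A\|_q\,dz\lesssim s\|DA\|_q$. One integration by parts in $y$, followed by (2.2), gives

$$\|H\|_1\lesssim\|DA\|_{2k}\|D^{k-1}g\|_{2k/(2k-1)}\lesssim P^{1/k}\|g\|^{1/k}R(g)^{1-1/k}.$$

Integrating by parts $k$ times instead, and using $sP^{1/k}\lesssim1$, gives

$$\|H\|_1\lesssim\sum_{i=1}^ks^{i-k}\|D^iA\|\,\|g\|\lesssim P^{1/k}s^{1-k}\|g\|.$$

The last term of (2.7) satisfies both bounds too. Indeed, $\|Da_j\|_{2k}\lesssim P^{1/k}$, and $\|g_s\|_q\lesssim\min\{\|g\|,s^{k-1}\|D^{k-1}g\|_q\}$ for $q=2k/(2k-1)$.

Take the geometric mean of the two bounds with weights $1/(k-1)$ and $(k-2)/(k-1)$. This yields

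$$\ell^2s^{k-2}T_s(g)\lesssim\ell^k\|AD^kg\|_1+\big(\ell^{2k}PR(g)\big)^{1/k}\|g\|^{1-1/k},$$

and Young's inequality finishes the proof. ∎

#### 2.2.2. Statistical error analysis.

**Lemma 2.4.** *With probability at least $1-n^{-2}$, we have $\max_i|\epsilon_i|\lesssim\sqrt\Lambda$, each dyadic cube of side $s_0$ contains $O(\Lambda^3)$ points, and*

$$\big|\|g\|_n^2-\|g\|^2\big|\lesssim\frac{\|g\|^2}\Lambda+\frac{\Lambda^4}nR(g)^2\qquad\text{for all }g\in BV^k. \tag{2.8}$$

*Proof.* The bound on the noise is a union bound. On each cube $Q$ choose an $L_2(Q)$-orthonormal basis of the polynomials of degree less than $k$. A product of two basis functions has supremum and variance $O(s_0^{-d})$. By Bernstein's inequality and a union bound, all empirical Gram matrices are within $O(1/\Lambda)$ of the identity. This bounds the point counts. It also gives $|\|\pi\|_n^2-\|\pi\|^2|\lesssim\|\pi\|^2/\Lambda$ for piecewise polynomials $\pi$.

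For smooth $g$, (2.1) provides such a $\pi$ with $\|g-\pi\|^2+\|g-\pi\|_n^2\lesssim s_0^dR(g)^2$. Expanding the squares and using $2ab\le a^2/\Lambda+\Lambda b^2$ gives (2.8). The general case follows by mollification. ∎

The next proposition is the main estimate.

**Proposition 2.5.** *Fix a dyadic $\ell\in[s_0,1]$ and deterministic smooth fields $Z^s$ with $|Z^s|\le1$ and $\|DZ^s\|\le n$. With probability at least $1-2n^{-2}$, every smooth $g$ satisfies*

$$|\mathcal N(g)|\lesssim\frac{\Lambda^{3/2}}{\sqrt{n\ell^d}}\Big(\|g\|+\ell^{2k}R(g)+\max_{s_0<s\le\ell}\ell^2s^{k-2}T_s(g)\Big)+\frac{\Lambda^4}nR(g). \tag{2.9}$$

*Proof.* We work on the event of Lemma 2.4 and use (2.4). For $w=g-S_{s_0}g$, (2.1) gives $\sum_Q\sup_Q|w|\lesssim s_0^{k-d}R(g)$. Hence $|\mathcal N(w)|\lesssim\Lambda^4R(g)/n$.

*Transport of the noise.* Let $\phi_s$ be the periodic kernel of $S_{s/4}$, and put $F_s(x)=\mathcal N(\phi_s(x-\cdot))$. Then

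$$\mathcal N(S_\ell g)=\langle F_{4\ell},g\rangle,\qquad\mathcal N(g_s)=\langle F_s,g_s\rangle.$$

For $y\in\mathbb R^{d-1}$, let $\Phi_t^y$ be the flow on $\Omega$ of the vector field $V_y=(y,\sum_jy_ja_j)$. We have $\partial_t(F_s\circ\Phi^y_t)=V_y\cdot\nabla(F_s\circ\Phi^y_t)$ and $\operatorname{div}(V_yg_s)=\sum_jy_jX_jg_s$. Integrate over $t\in[0,1]$, and average over $y\in[0,L]^{d-1}$, where

$$L=\min\{1,(\ell^d/s)^{1/(d-1)}\}.$$

This gives

$$\mathcal N(g_s)=\langle U_0,g_s\rangle+\sum_{j=1}^{d-1}\langle U_j,X_jg_s\rangle, \tag{2.10}$$

with

$$U_0(x)=\operatorname{avg}_yF_s(\Phi_1^yx),\qquad U_j(x)=\operatorname{avg}_y\,y_j\int_0^1F_s(\Phi^y_tx)\,dt.$$

*Pointwise bounds.* Write $x'$ for the first $d-1$ coordinates of $x$. Whatever the coefficients $a_j$ are, $(\Phi^y_tx)'=x'+ty$ is uniformly distributed on a cube of side $tL\le1$. Moreover, $|\phi_s(z)|\lesssim s^{-d}(1+|z'|/s)^{-d}$, with distances taken on the torus. Hence the function $z\mapsto\operatorname{avg}_y|\phi_s(\Phi^y_tx-z)|$ has $L_1$ norm $O(1)$ and supremum $O(M(tL))$, where

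$$M(\tau)=s^{-1}(s+\tau)^{1-d}\le n/\Lambda.$$

Apply Minkowski's inequality and (2.3) with $t=11\Lambda$. For fixed $x$, each of the following bounds fails with probability at most $2n^{-11}$:

$$|F_{4\ell}(x)|\lesssim\sqrt{\frac{\Lambda}{n\ell^d}},\qquad|U_0(x)|\lesssim\sqrt{\frac{\Lambda M(L)}n},\qquad|U_j(x)|\lesssim\sqrt{\frac\Lambda n}\int_0^L\sqrt{M(\tau)}\,d\tau. \tag{2.11}$$

Consider the set of $x$ at which one of these bounds fails for some $s,r,j$. By Fubini's theorem and Markov's inequality, it has measure at most $n^{-8}$ with probability at least $1-n^{-2}$. On that set all the random functions are $O(n)$, while $\|X_jg_s\|\lesssim n^2\|g\|$. Its total contribution is therefore $O(\Lambda\|g\|/n)$.

*Summation.* We have $M(L)\le\max\{\ell^{-d},s^{-1}\}$. Use $\|g_s\|_1\lesssim\|g\|$ if $s\ge\ell^d$, and $\|g_s\|_1\lesssim s^kR(g)$ otherwise. Since $d\ge2$,

$$\sqrt{M(L)}\,\|g_s\|_1\lesssim\ell^{-d/2}\big(\|g\|+\ell^{2k}R(g)\big).$$

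For $d=2,3,4$, the integral in (2.11) is at most $2\sqrt{L/s}$, $s^{-1/2}\log(1+L/s)$ and $2/s$, respectively. As $L/s\le(\ell/s)^{d/(d-1)}$, in each case

$$\int_0^L\sqrt{M(\tau)}\,d\tau\lesssim\ell^{2-d/2}/s. \tag{2.12}$$

Insert these bounds in (2.10) and sum over the $O(\Lambda)$ scales. ∎

For $Z^s=0$ we have $T_s(g)\lesssim R(g)$. Thus, with the same probability and after mollification,

$$|\mathcal N(g)|\lesssim\frac{\Lambda^{3/2}}{\sqrt{n\ell^d}}\big(\|g\|+\ell^kR(g)\big)+\frac{\Lambda^4}nR(g),\qquad g\in BV^k. \tag{2.13}$$

This is the estimate behind the usual rate. By Lemma 2.3, (2.9) replaces the term $\ell^kR(g)$ by $\ell^k\|A(Z)D^kg\|_1+\ell^{2k}PR(g)$, and (2.6) makes the first of these terms small.

### 2.3. Approximation from randomly sampled data.

Put

$$v_n=\frac{\Lambda^5}{n\rho^{d/(2k)}},\qquad\text{and assume}\qquad(\Lambda^5/n)^{2k/(2k+d)}\le\rho\le1. \tag{2.14}$$

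Then $\Lambda^5/n\le v_n\le\rho$.

**Theorem 2.6.** *Let $f\in BV^k$ with $R(f)\le1$, and let $\rho$ satisfy (2.14). With probability at least $1-1/n$, every approximant satisfies*

$$\|f_n^*-f\|^2+\|f_n^*-f\|_n^2\lesssim K_f(\rho)+\rho^2+v_n.$$

*Proof.* Choose a dyadic $\ell$ with $\ell\le\rho^{1/(2k)}<2\ell$. Then $\ell\ge s_0$, and the first factor in (2.9) is $O(\sqrt{v_n}/\Lambda)$. Write $u=f_n^*$ and $g=u-f$. Comparison with $f$ gives

$$\tfrac12\|g\|_n^2+\rho R(u)\le\rho R(f)+\mathcal N(g)+1/n. \tag{2.15}$$

By (2.8) and (2.13), $|\mathcal N(g)|\lesssim\Lambda^{-1}(\sqrt\rho\,\|g\|_n+\rho R(g))$. For large $n$, (2.15) therefore implies

$$R(u)\le4. \tag{2.16}$$

Let $Y$ attain the infimum in (1.2) within $\rho^2$. Fix a smooth map $\Pi:\mathbb S\to\mathbb S$ with $|\Pi|\le1$ and $\Pi(S)=S/|S|$ for $|S|\ge1/2$. For every unit tensor $S'$ we have $1-\Pi(S)\cdot S'\le8|S-S'|^2$. By this and (2.2), the certificate $Z=\Pi\circ Y$, with $P=1+\|D^kZ\|$, satisfies

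$$\rho\mathcal B(f)+\rho^2P^2\lesssim K_f(\rho)+\rho^2\le2\rho. \tag{2.17}$$

The last inequality follows by taking $Y=0$ in (1.2). In particular $P\lesssim\ell^{-k}$ and $\|DZ\|\le n$.

Apply Proposition 2.5, Lemma 2.3 and (2.6) to mollifications of $u$ and $f$. The quantities $R$, $\mathcal B$ and $\mathcal N$ converge under mollification. Using (2.16), we obtain

$$|\mathcal N(g)|\lesssim\sqrt{v_n}\Big(\|g\|+\rho P+\sqrt{\rho\mathcal B(u)}+\sqrt{\rho\mathcal B(f)}\Big)+v_n. \tag{2.18}$$

On the other hand, (2.15) can be rewritten as

$$\tfrac12\|g\|_n^2+\rho\mathcal B(u)\le\rho\mathcal B(f)-\rho\langle p,g\rangle+\mathcal N(g)+1/n. \tag{2.19}$$

Here $\|p\|\lesssim P$, and $\|g\|^2\lesssim\|g\|_n^2+v_n$ by (2.8). Insert (2.18) in (2.19), apply Young's inequality and use (2.17). ∎

Theorem 2.6 separates the error into a bias and a noise term that decreases with $\rho$. We now evaluate the bias. For $0<\alpha\le k$ let

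$$\mathcal F_\alpha(M)=\{f\in BV^k:\ R(f)\le1,\ K_f(\rho)\le M\rho^{1+\alpha/k}\text{ for }0<\rho\le1\}.$$

**Proposition 2.7.** *Let $f\in BV^k$ and $R(f)\le1$. In each of the following cases, $f\in\mathcal F_\alpha(M)$ for some $M$.*

*(i) $Z_f$ agrees $|D^kf|$-almost everywhere with a field $Y_0\in C^\alpha(\Omega)$, where $|Y_0|\le1$ and $0<\alpha\le k$. Here $M$ depends only on $k,d,\alpha$ and $\|Y_0\|_{C^\alpha}$.*

*(ii) $D^kf=F\,dx+J\,d\mathcal H^{d-1}|_\Gamma$ and $\alpha=1/2$. Here $\Gamma$ is a smooth closed hypersurface, $J$ is smooth and nowhere zero, and $F$ is bounded away from zero and smooth up to $\Gamma$ from each side.*

*(iii) $D^kf=F\in L_1$ with $\|F(\cdot+y)-F\|_1=O(|y|^\beta)$ for some $0<\beta\le1$, and $\alpha=k\beta/(2k+\beta)$.*

*Proof.* Since $K_f(\rho)\le\rho$, it suffices to consider small $\rho$.

(i) Convolve $Y_0$ at scale $t=\rho^{1/(2k)}$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k$ vanish. The result $Y$ satisfies $|Y-Y_0|\le Ct^\alpha$ and $|D^kY|\le Ct^{\alpha-k}$.

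(ii) With the same $t$, use a cutoff at distance $t$ from $\Gamma$ to join $F/|F|$ to the extension of $J/|J|$ that is constant along normals. The two terms in (1.2) are $O(\rho t)$ and $O(\rho^2t^{1-2k})$.

(iii) Set $Z_f=0$ where $F=0$, and take $Y=Z_f*\eta_t$. By (2.5),

$$\int|Y-Z_f|^2|F|\le2\int Z_f\cdot(F-F*\eta_t)\le Ct^\beta.$$

Also $|D^kY|\le Ct^{-k}$. Choose $t^{2k+\beta}=\rho$. ∎

Case (i) imposes no regularity on the magnitude of $D^kf$. For instance, it applies with $\alpha=k$ to $f(x)=F(x_1)$ whenever the positive and negative parts of the measure $F^{(k)}$ have disjoint supports. Such an $f$ need not lie in any Besov space $B^s_{q,\infty}$ with $s>k$ and $q\ge1$.

**Corollary 2.8.** *Let $0<\alpha\le k$ and $\rho=(\Lambda^5/n)^{2k/(2k+2\alpha+d)}$. For every $f\in\mathcal F_\alpha(M)$, with probability at least $1-1/n$,*

$$\|f_n^*-f\|^2+\|f_n^*-f\|_n^2\lesssim(1+M)\Big(\frac{\log^5n}n\Big)^{\frac{2(k+\alpha)}{2(k+\alpha)+d}}.$$

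*If the noise is $N(0,\sigma^2)$ with $\sigma>0$, and $M\ge M_0(k,d,\alpha)$, then no estimator attains a larger exponent uniformly on $\mathcal F_\alpha(M)$.*

*Proof.* The upper bound follows from Theorem 2.6. For the lower bound, let $F$ be periodic with $F^{(k)}(t)=\cos2\pi t$, and let

$$f_0(x)=c\,\big(F(x_1)+F(x_2)+F(x_1+x_2)\big)$$

with $c>0$ small. The tensors $e_1^{\otimes k}$, $e_2^{\otimes k}$ and $(e_1+e_2)^{\otimes k}$ are linearly independent, and the three cosines have no common zero. Hence $D^kf_0$ vanishes nowhere. By Proposition 2.7(i), $\mathcal F_\alpha(M_0)$ contains a $C^{k+\alpha}$ ball centered at $f_0$.

On a $C^s$ ball, every estimator has squared $L_2$ error at least $c'n^{-2s/(2s+d)}$, with probability bounded below, at some member of the ball [20]. The proof of that bound uses compactly supported perturbations, so it applies on the torus. ∎

### 2.4. The Hessian penalty in the plane.

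Let $k=d=2$. The classical source condition controls $\operatorname{div}^2Z$ but no individual derivative of $Z$. We show that a weighted bound on differences of $Z$ is enough, and that translation invariance supplies this bound.

**Lemma 2.9.** *Let $|Z|\le1$ be measurable, and put $Z^s=Z*\eta_s$. Let $g$ be smooth, $\tau=\|g\|+1/n$, and $\mu\ge|D^2g|$ with $\int\mu\lesssim1$. Suppose that*

$$\int|Z(x+y)-Z(x)|^2\mu(x)\,dx\le\delta\,(1+|y|^2/\tau)\qquad\text{for all }y\in\mathbb R^2. \tag{2.20}$$

*Then $T_s(g)\lesssim\|A(Z)D^2g\|_1+\Lambda\sqrt\delta$ for $s_0<s\le1$.*

*Proof.* For $0<t\le1$, let $\mu_t(c)$ and $\gamma_t(c)$ be the averages of $\mu$ and $|g|$ over the disk $B(c,t)$. Put

$$O_t(c)^2=\iint\Psi_t(y)\Psi_t(y')\,|Z(c+y)-Z(c+y')|^2\,dy\,dy'.$$

The values $O_t(c)$ and $O_t(c')$ are comparable when $|c-c'|\le t$. Hence (2.20) gives $\int O_t^2\mu_t\lesssim\delta(1+t^2/\tau)$. By the Cauchy–Schwarz inequality,

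$$\int O_t\min\{\mu_t,t^{-2}\gamma_t\}\lesssim\Big(\delta\,(1+t^2/\tau)\min\{1,\tau/t^2\}\Big)^{1/2}\lesssim\sqrt\delta. \tag{2.21}$$

Call a jointly periodic kernel $\Theta(x,y)$ *admissible at scale $t$* if, for all $c$,

$$\int_{\mathbb R^2}\max_{0\le i\le2}\ \sup_{y\in B(c,t)}t^i|D_y^i\Theta(x,y)|\,dx\lesssim O_t(c).$$

For such a kernel, the function $x\mapsto\int\Theta(x,y)\cdot D^2g(y)\,dy$ has $L_1$ norm $O(\sqrt\delta)$. To see this, insert $1=\int\eta_t(y-c)\,dc$. For each $c$, bound the integral in $y$ either directly or after two integrations by parts, and then apply (2.21).

Let $t_0$ be the largest dyadic number not exceeding $n^{-1/2}$. Write $A=A(Z)$ and $A_t=A(Z^t)$. In (2.7) substitute

$$A_s(x)=A(y)+(A_{t_0}-A)(y)+\sum_{t_0\le t<s}(A_{2t}-A_t)(y)+\big(A_s(x)-A_s(y)\big).$$

The first term contributes $O(\|AD^2g\|_1)$. The second contributes $O(\sqrt\delta)$ by (2.20), because $t_0^2\le\tau$.

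On $B(c,t)$, the quantities $|Z^{2t}-Z^t|$, $t^i|D^iZ^t|$ and $t^i|D^iZ^{2t}|$, $i=1,2$, are $O(O_t(c))$. Thus each of the $O(\Lambda)$ terms of the sum, multiplied by $G_x(x-y)$, is admissible at scale $t$.

Since $\Psi_s$ is comparable to its translates by vectors of length at most $s$,

$$\int\Psi_s(x-c)\big(|Z^s(x)-Z^s(c)|+s|DZ^s(x)|\big)\,dx\lesssim O_s(c).$$

So the kernel coming from $A_s(x)-A_s(y)$ is admissible at scale $s$. Finally, write $g_s=s^2G'*D^2g$, where $G'$ obeys the bounds of Lemma 2.2. The last term of (2.7) then has the kernel $s\,\partial_da_j(x)G'(x-y)$, which is admissible by the same inequality. ∎

Let $f_\rho$ minimize $\frac12\|v-f\|^2+\rho R(v)$ over $v\in L_2$. It is continuous, since in the plane a function whose Hessian is a finite measure is continuous [9]. A *subgradient* at $f$ is a function $p\in L_2$ with $\langle p,w\rangle\le R(w)$ for all $w$, and equality for $w=f$.

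**Theorem 2.10.** *Let $k=d=2$, and let $\rho$ satisfy (2.14). In each of the following cases, the bound holds for all approximants with probability at least $1-1/n$.*

*(i) If $\|D^2f\|\le1$, then*

$$\|f_n^*-f_\rho\|^2\lesssim\frac{\|f-f_\rho\|^2+\rho^2}{\log n}+\frac{\log^6n}{n\sqrt\rho}.$$

*(ii) Let $f\in BV^2$ have a subgradient $p$, and let $P\ge1$. Suppose that either $\|D^2f\|\le1$ and $\|p\|\le P$, or $R(f)\le1$ and $\|p\|_\infty\le P$. Then*

$$\|f_n^*-f\|^2\lesssim\rho^2P^2+\frac{\log^5n}{n\sqrt\rho}.$$

*In particular, in case (ii) the choice $\rho=(\Lambda^5/n)^{2/5}$ gives the bound $CP^2n^{-4/5}\log^4n$.*

*Proof.* In case (i) put $v=f_\rho$, $p=(f-f_\rho)/\rho$ and $P=\|p\|$. In case (ii) put $v=f$. In both cases $R(v)\le1$, and $p$ is a subgradient at $v$. By the Hahn–Banach theorem, $p=\operatorname{div}^2Z$ for some $|Z|\le1$. For this certificate $\mathcal B(v)=0$.

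Let $\Delta_y^2w=w(\cdot+y)-2w+w(\cdot-y)$. Each of our hypotheses implies $|\langle p,\Delta^2_yf\rangle|\le P|y|^2$. Since $R$ is translation invariant,

$$\mathcal B(w(\cdot+y))+\mathcal B(w(\cdot-y))=2\mathcal B(w)-\langle p,\Delta_y^2w\rangle\le2\mathcal B(w)+4P\|w-f\|+P|y|^2.$$

Apply (2.5) to a smooth $w$ and to its translate. This gives

$$\int|Z(x+y)-Z(x)|^2|D^2w(x)|\,dx\lesssim\mathcal B(w)+P\|w-f\|+P|y|^2. \tag{2.22}$$

Let $u=f_n^*$ and $g=u-v$, and recall (2.16). Apply (2.22) to mollifications of $u$ and $v$, and let $\mu$ be the sum of the norms of their Hessians. Then (2.20) holds with a value of $\delta$ that converges to

$$\delta=C\big(\mathcal B(u)+P(\|u-f\|+\|v-f\|+1/n)\big).$$

Since $\|v-f\|\le\rho P$, we have $\sqrt{\rho\delta}\lesssim\sqrt{\rho\mathcal B(u)}+\|g\|+\rho P+1/n$. Use Proposition 2.5 with $\ell^4\asymp\rho$, together with Lemma 2.9 and (2.6). In the limit,

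$$|\mathcal N(g)|\lesssim\sqrt{v_n}\Big(\|g\|+\sqrt{\rho\mathcal B(u)}+\rho P+\rho\Big)+v_n. \tag{2.23}$$

Assertion (ii) now follows from (2.19) and (2.8).

For (i), comparison of $u$ with $f_\rho$ gives

$$\tfrac12\|g\|_n^2+\rho\mathcal B(u)\le\mathcal N(g)+\langle f-f_\rho,g\rangle_n-\langle f-f_\rho,g\rangle+1/n.$$

By (2.8) and polarization, the difference of the two inner products is $O((\rho^2P^2+\|g\|^2)/\Lambda+v_n)$. Together with (2.23), this yields

$$\|g\|^2\lesssim v_n+\sqrt{v_n}\,(\rho P+\rho)+\rho^2P^2/\Lambda\lesssim(\rho^2P^2+\rho^2)/\Lambda+\Lambda v_n.$$

As $\rho P=\|f-f_\rho\|$, this is (i). ∎

By part (i), the ratio of the error $\|f_n^*-f\|$ to the noise-free bias $\|f_\rho-f\|$ tends to one whenever the squared bias is at least of order $\rho^2$ and dominates $\Lambda v_n$. For large $P$ and Gaussian noise, the exponent $4/5$ in part (ii) is minimax optimal. Indeed, the functions in the $C^4$ ball used in Corollary 2.8 have the uniformly bounded subgradients $\operatorname{div}^2Z_f$.

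## 3. Approximation with Flat Norms.

Now let $|\cdot|_*$ be any norm on $\mathbb S$, and write $R_*(u)=\int|D^ku|_*$. Approximants refer to (1.1) with this norm. Constants may also depend on the norm and on $f$.

**Theorem 3.1.** *Let the noise be $N(0,\sigma^2)$ with $\sigma>0$. Suppose that $f\in BV^k$ is $C^k$ near a point $x_0$, and that $|\cdot|_*$ is linear in a neighborhood of $D^kf(x_0)$. Then there is an infinite sequence of sample sizes along which, with probability tending to one,*

$$\|f_n^*-f\|^2+\|f_n^*-f\|_n^2\ge n^{-\frac{2k}{2k+d}}(\log n)^{-20}$$

*simultaneously for all $\rho\ge0$ and all approximants.*

*Proof.* *Choice of the sample sizes.* Define

$$q(r)=R_*(f)-\inf\{R_*(v):v\in BV^k,\ \|v-f\|\le r\}.$$

A norm is not linear near zero, so $R_*(f)>0$. Scaling $f$ then shows that $q(r)>0$ for $r>0$. By lower semicontinuity, $q(r)\to0$ as $r\to0$. Since $\prod_{j\ge2}(1-j^{-2})>0$, infinitely many $j$ satisfy

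$$q(2^{-j})<(1-j^{-2})\,q(2^{1-j}).$$

For such a $j$, put $r=2^{-j}$ and $t=j^{-2}$, and choose $v$ with

$$\|v-f\|\le2r,\qquad(1-t)R_*(v)+tR_*(f)\le R_*(f)-q(r). \tag{3.1}$$

Write $\varepsilon=n^{-k/(2k+d)}$, and let $n\ge3$ be the least integer with $\varepsilon\Lambda^{-10}\le r$. For large $j$ we have $r\asymp\varepsilon\Lambda^{-10}$ and $t\asymp\Lambda^{-2}$.

Apply (2.13) with $\ell^k\asymp r$. Since $1-d/(2k)\ge1/2$, with probability tending to one

$$|\mathcal N(g)|\lesssim\Lambda^{-3}\varepsilon^2\,(1+R_*(g))\qquad\text{whenever }\|g\|\le2r. \tag{3.2}$$

*A perturbation that the penalty does not detect.* Put $s=\varepsilon^{1/k}$. In a small fixed neighborhood of $x_0$, choose disjoint cubes $Q$ of side $s$, whose number is of order $s^{-d}$. Let $\psi_Q$ be copies of one nonzero smooth bump, rescaled to have support inside $Q$. Define

$$w=c\,\varepsilon\sum_Q\operatorname{sign}(\mathcal N(\psi_Q))\,\psi_Q.$$

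For small $c$, the tensor $D^k(f+w)$ stays, on this neighborhood, in the region where the norm is linear. As $\int D^kw=0$, we get $R_*(f+w)=R_*(f)$. Also $\|w\|_\infty\lesssim\varepsilon$ and $R_*(w)\le C_1$.

By (2.8), $\|\psi_Q\|_n^2\asymp s^d$ for all $Q$. Given the points, the variables $\mathcal N(\psi_Q)$ are therefore independent centered Gaussians with variances of order $s^d/n$. Chebyshev's inequality gives $\mathcal N(w)\ge c_1\varepsilon^2$ with probability tending to one.

*Comparison.* Suppose that, for some $\rho$, an approximant $u$ satisfies $\|u-f\|\le r$ and $\|u-f\|_n\le r$. Up to an additive constant,

$$E_n(u)=\tfrac12\|u-f\|_n^2-\mathcal N(u-f)+\rho R_*(u).$$

If $\rho\le c_1\varepsilon^2/(2C_1)$, then for large $n$

$$E_n(u+tw)-E_n(u)\le C(tr\varepsilon+t^2\varepsilon^2)-\tfrac12c_1t\varepsilon^2<-1/n,$$

which is impossible.

If $\rho>c_1\varepsilon^2/(2C_1)$, put $\tilde v=(1-t)v+t(f+w)$. By (3.1) and the definition of $q$,

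$$R_*(\tilde v)\le R_*(f),\qquad\Delta:=R_*(u)-R_*(\tilde v)\ge0.$$

By (2.8), $\|\tilde v-f\|_n^2\lesssim r^2+\Lambda^4/n+t^2\varepsilon^2=o(t\varepsilon^2)$. Applying (3.2) to $v-f$ and to $u-f$, we obtain for large $n$

$$E_n(u)-E_n(\tilde v)\ge\tfrac12c_1t\varepsilon^2+(\rho-C\Lambda^{-3}\varepsilon^2)\Delta>1/n.$$

This is again impossible, and the theorem follows. ∎

Since $\dim\mathbb S>d$, Thom's transversality theorem shows that $D^kf$ vanishes nowhere for an open dense set of $f\in C^\infty(\Omega)$. Having a point at which all $k$th partial derivatives are nonzero is also an open dense condition. For a function with both properties, the Euclidean norm attains the exponent $4k/(4k+d)$, while the $\ell_1$ norm cannot exceed $2k/(2k+d)$. The normalization $R(f)\le1$ is immaterial here, because $f$, $\sigma$ and $\rho$ can be rescaled together.

**Remark 3.2.** In contrast to [13], we have assumed periodicity and sub-Gaussian noise. The restriction $d\le4$ enters only through (2.12). The parameter in Corollary 2.8 depends on $\alpha$, and the logarithms have not been optimized. The error bounds concern the continuum model. Its link to the discrete model is proved only for $k>d$ and $h\to0$. We do not know whether Theorem 2.10(i) extends to all $f\in BV^2$, or to $k>2$.
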